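# A Short Proof of the Mixed-Integer Reformulation of Network Fortification

Claude

*Autonomous unpublished manuscript*

We revisit the fortification model of Hien, Sim, and Xu (2020), in which an operator strengthens a single-commodity transshipment network against an interdictor who destroys a limited number of arcs after observing random demands. Their main theorem reduces this three-level problem to a stochastic program whose integrand is evaluated by a linear mixed-integer program. We give a short, self-contained proof. One inequality shows that every feasible point of the mixed-integer program underestimates the worst-case demand shortfall, and one set of nodes makes the inequality tight. The proof needs no strong duality theorem, auxiliary network, McCormick relaxation, or elimination of variables. We also extend it to partial arc interdiction.

*Key words:* Fortification model; network interdiction; mixed-integer reformulation; node potentials.

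## 1. Introduction

Transport, power, and communication systems can lose much of their throughput when a few links fail. The search for the most damaging links goes back to Wollmer (1964), and defender–attacker–defender models ask how a protection budget should be spent in anticipation of such an attack (Brown et al. 2006). Hien, Sim, and Xu (2020), henceforth HSX, study a model of this kind with random demand and a risk-aware operator. Their solution method rests on their Theorem 1, which replaces the two inner levels by one linear mixed-integer program.

Arguments for such reformulations belong to two streams. The first *dualizes and linearizes*. It originates, for flow interdiction, with Wood (1993) and remains standard; see Zhang et al. (2019) and the discussion in Zhou et al. (2026). The proof of HSX, which is the only earlier proof of their theorem that we know, is of this type. It dualizes the flow problem and obtains a binary dual solution from the max-flow min-cut theorem in an enlarged network. It then introduces the relaxation of McCormick (1976), proves that the relaxation is exact, and eliminates a family of variables by examining each class of arcs.

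The second stream *argues with cuts*. It takes the max-flow min-cut theorem (Ford and Fulkerson 1956) as given and observes that some optimal attack lies inside a cut (Phillips 1993; see also Chestnut and Zenklusen 2015). Wood's integer program has this interpretation. To apply it to the program of HSX, one must still enlarge the network to encode the demands and account for the feasible points that are not cuts.

Our proof compares each feasible point directly with a flow. It has three features.

(i) *One constraint.* In terms of node potentials, the four families of arc constraints become one, so the classes of arcs need no separate treatment.

(ii) *No linearization.* The attack enters through a one-line bound on the flow in an arc. The bound holds at every feasible point, so no point has to be rounded or repaired.

(iii) *No imported theorem.* The set of nodes that attains the bound is constructed explicitly. The flow model, its bilinear form, and the mixed-integer program are thereby shown to have the same value in a single argument.

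The ingredients are classical. Inequality (7) below is weak duality. The set of nodes comes from the augmenting-path argument of Ford and Fulkerson (1957), and for a fixed attack the resulting formula is a deficiency form of the supply–demand theorem of Gale (1957). Splitting the arcs of a cut into attacked and unattacked ones is the idea of Wood (1993). The bound in (ii) is akin to the penalty reformulation of Cormican et al. (1998). Our contribution is to combine these ideas so that the intermediate programs become unnecessary.

Section 2 describes the model and states the results, and Section 3 concludes. The proofs are in Appendix A, and Appendix B treats partial interdiction. We write HSX-(n) for equation (n) in the manuscript version of HSX.

## 2. A network fortification model

### 2.1. Network description

Let $(\mathcal N,\mathcal A)$ be a finite directed network whose nodes are partitioned into sources $\mathcal S$, transshipment nodes $\mathcal T$, and demand nodes $\mathcal D$. As in Sections 2.1 and 2.2 of HSX, it is a *transshipment network*: every arc goes from $\mathcal S\cup\mathcal T$ to $\mathcal T\cup\mathcal D$.

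Arc $(i,j)$ has nominal capacity $c_{ij}\ge0$. The operator protects an amount $y^{(1)}_{ij}\in[0,c_{ij}]$ of this capacity and adds indestructible capacity $y^{(2)}_{ij}\ge0$. Let $Y$ be the set of such plans that meet the operator's budget; the form of the budget plays no role below. The capacities of the arc when it is intact and when it is attacked are, respectively,

$$a_{ij}=c_{ij}+y^{(2)}_{ij},\qquad b_{ij}=y^{(1)}_{ij}+y^{(2)}_{ij},\qquad\text{so that } 0\le b_{ij}\le a_{ij}.$$

The interdictor has a budget $R\ge0$ and chooses an attack from

$$V=\Big\{v\in\{0,1\}^{\mathcal A}:\ \sum_{(i,j)\in\mathcal A}v_{ij}\le R\Big\}.$$

The remaining capacities are $\bar c_{ij}(v)=a_{ij}(1-v_{ij})+b_{ij}v_{ij}$.

A *flow under $v$* is a vector $x$ with $0\le x\le\bar c(v)$ whose inflow and outflow agree at every node of $\mathcal T$. Given demands $\xi=(\xi_d)_{d\in\mathcal D}$, put

$$r_d=\xi_d-\sum_{i:(i,d)\in\mathcal A}x_{id}.$$

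The *shortfall* of $x$ is $\sum_{d\in\mathcal D}r_d^+$, where $t^+=\max\{t,0\}$. The flows under $v$ form a nonempty compact set, so there is a minimum shortfall $\phi(\bar c(v),\xi)$. The worst-case shortfall is

$$\rho(y,\xi)=\max_{v\in V}\phi(\bar c(v),\xi).\tag{1}$$

With a disutility function $u$ and random $\xi$, the operator solves HSX-(4), namely

$$\min_{y\in Y}\mathbb E\big[u(\rho(y,\xi))\big].\tag{2}$$

### 2.2. A reformulation

The programs of HSX have node variables $\alpha_i\in[0,1]$ for $i\in\mathcal T$ and $\gamma_d\in[0,1]$ for $d\in\mathcal D$. Their arc constraints, for $s\in\mathcal S$, $i,j\in\mathcal T$, and $d\in\mathcal D$, are

$$\alpha_i+\beta_{id}+\gamma_d\ge1,\quad\ \beta_{sd}+\gamma_d=1,\quad\ \alpha_i-\alpha_j+\beta_{ij}\ge0,\quad\ -\alpha_j+\beta_{sj}=0.\tag{3}$$

Rename the node variables by setting $p_s=0$, $p_i=\alpha_i$, and $p_d=1-\gamma_d$. Then $p$ ranges over all vectors in $[0,1]^{\mathcal N}$ that vanish on $\mathcal S$, which we call *potentials*. The constraints (3) become

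$$p_j-p_i\le\beta_{ij}\quad\text{for every arc }(i,j),\ \text{with equality if } i\in\mathcal S.\tag{4}$$

The bilinear maximization inside HSX-(9) is therefore

$$\begin{aligned}h(y,\xi)=\max_{v,p,\beta}\ &\sum_{d\in\mathcal D}\xi_dp_d-\sum_{(i,j)\in\mathcal A}\bar c_{ij}(v)\beta_{ij}\\ \text{s.t. }\ &v\in V,\quad p\text{ is a potential},\quad\beta\in\{0,1\}^{\mathcal A},\\&\text{(4) holds}.\end{aligned}\tag{5}$$

The linear mixed-integer program HSX-(11) is

$$\begin{aligned}g(y,\xi)=\max_{v,p,\eta}\ &\sum_{d\in\mathcal D}\xi_dp_d-\sum_{(i,j)\in\mathcal A}\big(a_{ij}\eta_{ij}+b_{ij}v_{ij}\big)\\ \text{s.t. }\ &v\in V,\quad p\text{ is a potential},\quad\eta\in\{0,1\}^{\mathcal A},\\&\text{(4) holds with }\eta+v\text{ in place of }\beta.\end{aligned}\tag{6}$$

Both arc terms in (6) stand under the summation sign, as they do in HSX-(20). Problems HSX-(9) and HSX-(10) are obtained from (2) by replacing $\rho$ with $h$ and with $g$, respectively.

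Theorem 1 of HSX asserts that an optimal solution of HSX-(10) solves HSX-(9). The following statement contains that assertion, together with the link to the original problem (2).

**Theorem 1.** *In a transshipment network, for every $y\in Y$ and $\xi\in\mathbb R^{\mathcal D}$,*

$$\rho(y,\xi)=h(y,\xi)=g(y,\xi).$$

*Hence, for any disutility function and demand distribution for which the expectations are defined, Problems (2), HSX-(9), and HSX-(10) have the same objective function and the same optimal solutions.*

The proof is in Appendix A.1. A reader who wants only the assertion printed in HSX, without the link to (2), can dispense with flows altogether. The next proposition gives that assertion by two substitutions (Appendix A.2). Neither result depends on the other.

**Proposition 1.** *Let the arc set be arbitrary, and impose (4) only on the arcs listed in (3), that is, on those from $\mathcal S\cup\mathcal T$ to $\mathcal T\cup\mathcal D$. Then $h(y,\xi)=g(y,\xi)$ for every $y\in Y$ and $\xi\in\mathbb R^{\mathcal D}$.*

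## 3. Conclusion

For single-commodity transshipment networks, the reformulation of HSX follows from one inequality between flows and potentials and from its case of equality. The identity holds for each plan and each demand realization, so it requires neither convexity nor monotonicity of the disutility function. We have not addressed the multi-commodity extension of HSX or their stochastic approximation algorithm.

## Appendix

## A. Technical proofs

### A.1. Proof of Theorem 1

Fix $y$ and $\xi$. Every flow $x$ and every potential $p$ satisfy

$$\sum_{d\in\mathcal D}r_d^+\ \ge\ \sum_{d\in\mathcal D}p_dr_d\ =\ \sum_{d\in\mathcal D}\xi_dp_d-\sum_{(i,j)\in\mathcal A}(p_j-p_i)x_{ij}.\tag{7}$$

The inequality holds because $0\le p_d\le1$. For the equality, note that the coefficient of $p_k$ in the last sum is the net inflow at $k$. This is $0$ on $\mathcal T$ and $\xi_d-r_d$ at $d\in\mathcal D$, while $p$ vanishes on $\mathcal S$.

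*Step 1: $h\le\rho$ and $g\le\rho$.* Take a feasible point of (5) or of (6), with attack $v$, and let $x$ be a flow of minimum shortfall under $v$. On each arc we have, respectively,

$$(p_j-p_i)x_{ij}\le\beta_{ij}x_{ij}\le\bar c_{ij}(v)\beta_{ij}\qquad\text{or}\qquad(p_j-p_i)x_{ij}\le(\eta_{ij}+v_{ij})x_{ij}\le a_{ij}\eta_{ij}+b_{ij}v_{ij}.\tag{8}$$

The last inequality holds because $x_{ij}\le a_{ij}$ always, and $x_{ij}\le b_{ij}$ when $v_{ij}=1$. By (7), the objective value of the point is at most $\phi(\bar c(v),\xi)\le\rho(y,\xi)$.

*Step 2: $h\ge\rho$ and $g\ge\rho$.* Take any $w\in V$ and a flow $x$ of minimum shortfall under $w$. A *residual path* may traverse an arc $(i,j)$ forward if $x_{ij}<\bar c_{ij}(w)$ and backward if $x_{ij}>0$. Let $U$ be the set of nodes from which a residual path, possibly of length zero, leads to a demand node $d$ with $r_d>0$.

The set $U$ contains no source and no demand node $k$ with $r_k<0$. Otherwise, take a simple residual path from such a node to a demand node $d$ with $r_d>0$. Add a small $\varepsilon>0$ to the flow on its forward arcs and subtract $\varepsilon$ on its backward arcs. Net inflows change only at the two ends, so the result is a flow under $w$. The deficit $r_d$ falls by $\varepsilon$, and the starting node still contributes no shortfall. This contradicts the minimality of $x$.

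Thus the indicator $p$ of $U$ is a potential, and $p_dr_d=r_d^+$ for all $d\in\mathcal D$. So (7) holds with equality. Put $\beta_{ij}=(p_j-p_i)^+$, which is binary and satisfies (4). By the definition of $U$, every arc entering $U$ is saturated and every arc leaving $U$ carries no flow. Therefore $(p_j-p_i)x_{ij}=\bar c_{ij}(w)\beta_{ij}$ on every arc, and (7) reads

$$\phi(\bar c(w),\xi)=\sum_{d\in\mathcal D}\xi_dp_d-\sum_{(i,j)\in\mathcal A}\bar c_{ij}(w)\beta_{ij}.$$

This is the value of the feasible point $(w,p,\beta)$ of (5). Now set

$$v_{ij}=w_{ij}\beta_{ij},\qquad\eta_{ij}=(1-w_{ij})\beta_{ij}.\tag{9}$$

These vectors are binary, with $v\le w$, $\eta+v=\beta$, and $a_{ij}\eta_{ij}+b_{ij}v_{ij}=\bar c_{ij}(w)\beta_{ij}$. Hence $(v,p,\eta)$ is feasible in (6) and has the same value. Maximizing over $w$ completes the proof. □

### A.2. Proof of Proposition 1

The substitution (9) and the two sentences following it apply to any feasible point $(w,p,\beta)$ of (5). They give a feasible point of (6) with the same value, so $g\ge h$.

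Conversely, let $(v,p,\eta)$ be feasible in (6), and put $\beta_{ij}=\min\{1,\eta_{ij}+v_{ij}\}$. Since $p_j-p_i\le1$, this truncation preserves the inequalities and the equalities in (4). Thus $(v,p,\beta)$ is feasible in (5). Checking the cases $v_{ij}=0$ and $v_{ij}=1$ gives

$$\bar c_{ij}(v)\beta_{ij}=a_{ij}(1-v_{ij})\eta_{ij}+b_{ij}v_{ij}\le a_{ij}\eta_{ij}+b_{ij}v_{ij}.$$

The objective value therefore does not decrease, and $h\ge g$. □

## B. Extension to partial arc interdiction

HSX also allow fractional attacks, for which

$$V=\Big\{v\in[0,1]^{\mathcal A}:\ \sum_{(i,j)\in\mathcal A}v_{ij}\le R\Big\}.$$

Define $\rho$ and $h$ by (1) and (5) with this $V$. Define $g$ by (6) with this $V$, with $\eta\in[0,1]^{\mathcal A}$, and with $p$ required to be binary. This is the program HSX-(22), so the following result contains their Theorem 2.

**Theorem 2.** *In a transshipment network with partial arc interdiction, $\rho(y,\xi)=h(y,\xi)=g(y,\xi)$ for every $y\in Y$ and $\xi\in\mathbb R^{\mathcal D}$.*

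*Proof of Theorem 2.* Step 2 of Appendix A.1 still applies: it produces a binary $p$, and (9) now gives $v,\eta\in[0,1]^{\mathcal A}$. In Step 1, we need only recheck the bound $(p_j-p_i)x_{ij}\le a_{ij}\eta_{ij}+b_{ij}v_{ij}$ from (8). It is immediate if $p_j\le p_i$. Otherwise $p_j-p_i=1$, so $\eta_{ij}\ge1-v_{ij}$ and

$$x_{ij}\le a_{ij}(1-v_{ij})+b_{ij}v_{ij}\le a_{ij}\eta_{ij}+b_{ij}v_{ij}.$$

Hence the three suprema coincide. Those defining $h$ and $g$ are attained by compactness. By Step 1, the attack in an optimal point of either program attains the supremum defining $\rho$. □
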